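\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\rank}{rank}

\title{When do structural VAR restrictions \\ have nonparametric causal meaning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that zero restrictions on impulse responses identify structural shocks without functional form assumptions. Only outcomes are observed, the shocks are independent, and the outcomes are an unknown invertible function of the shocks. The Rubio-Ram\'irez--Waggoner--Zha rank condition for linear structural VARs, applied to marginal causal effects, identifies the entire nonlinear system. The restrictions may be non-recursive and may apply at any horizon, including the long run. For every pattern of zeros that does not overidentify the linear model, a rank condition identifies a given shock nonparametrically if and only if the linear model identifies it generically, and a counting rule finds these shocks. Non-recursive just-identifying restrictions become refutable. Linear estimands do not share this robustness: a function of the autocovariances has nonparametric causal meaning exactly when it has causal meaning in linear models with random coefficients.
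\end{abstract}

\section{Introduction}

This paper asks whether dynamic causal effects can be learned from a time series of outcomes alone when nothing is assumed about functional form. We work in the direct potential outcome system of \citet{RS}. An economy is hit by $d$ independent shocks $W_t$ in each period, and its outcomes $Y_t$ are an unknown function of the shocks to date. The researcher observes neither the shocks nor instruments for them.

\citet{RS} show that impulse responses and local projections keep a causal interpretation when shocks or instruments are observed. They leave the remaining case unresolved. With outcomes only, the estimand they interpret nonparametrically mixes the effects of all shocks, and they separate the shocks only in linear examples. Yet this is the case studied by the structural vector autoregression (SVAR) literature that follows \citet{Sims}. In a linear Gaussian SVAR, the data leave an orthogonal matrix undetermined. Without linearity, they leave undetermined a whole measure-preserving transformation of the shocks, which may differ at every history \citep{HP,GL}. \citet{KPM} show that identification by heteroskedasticity or non-Gaussianity breaks down in such a setting. They list non-recursive, long-run and sign restrictions as outside their analysis.

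We find that identification by zero restrictions on impulse responses survives. We keep the SVAR assumption of invertibility. Apart from Lipschitz continuity, we place no restrictions on asymmetries, interactions between shocks, state dependence or time variation.

First, we show that the rank condition of \citet{RWZ} is a nonparametric identification condition. If it holds for the marginal causal effects at almost every value of the shocks, then every shock is identified up to sign, and so is the potential outcome process (Theorem \ref{thm:rank} and Corollary \ref{cor:rwz}).

Second, we determine which individual shocks are identified when the zeros are too few to identify all of them. For every pattern that does not overidentify the linear model, the answer is the same with and without linearity, and it can be read off the pattern (Theorem \ref{thm:iff}). This equivalence is our main result. It depends on the restrictions being placed on causal effects. For zeros in structural equations, which the linear theory treats in the same way, the linear rank condition does not suffice.

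Third, we show that dropping linearity makes some identifying assumptions refutable. An exactly identifying pattern fits every linear reduced form. Unless it is recursive, it is contradicted by nonlinear reduced forms that are arbitrarily close to linear (Theorem \ref{thm:test}).

Finally, we turn to the linear estimands used in practice. Without assuming invertibility, and for arbitrary convex restrictions including sign restrictions, we reduce the question of their causal meaning to one about linear models with random coefficients (Theorem \ref{thm:random}). Under the zero patterns above, no nonzero function of the autocovariances has causal meaning unless some forecast is moved by the shock of interest alone (Theorem \ref{thm:fail}). Thus the restrictions of an SVAR are robust to nonlinearity while its estimands typically are not.

The closest earlier result is due to \citet{DM}. They show that the model $f_0(Y_t)=f_1(Y_{t-1},\ldots,Y_{t-p})+\varepsilon_t$ is identified up to an orthogonal matrix, so that linear identification schemes carry over. Their argument uses the additive separability of this equation and the surjectivity of $f_1$, and we need neither. In return we need independent rather than uncorrelated shocks, and zeros that hold at all shock values. \citet{Vir} allows nonseparability, but uses an observed variable that shifts the shock distributions within an exponential family. \citet{CS} develop the potential outcome framework further and give sufficient conditions for predictions to be causal.

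In cross-sectional work, the identification of triangular systems by conditional ranks is classical \citep{Ros,Mat03,IN}. We use that device, together with the one-shock-at-a-time logic of \citet{RWZ}. Results for non-triangular simultaneous equations rely on instruments and index structure \citep{Mat08,BH}. \citet{ZNZ} use zeros in a Jacobian to identify nonlinear mixtures. They require each source to be the only common cause of some set of observed variables, and they require the Jacobian to vary. These conditions exclude even the linear Cholesky model. We study identification only, and do not treat estimation.

\paragraph{Notation:} Let $d\geq 2$ and $[d]:=\{1,\ldots,d\}$. For a set $S$ of indices, $w_S$ is the corresponding subvector and $w_{-S}$ is the rest. Submatrices are written $\Theta_{Z,S}$, and $j{:}k$ stands for $\{j,\ldots,k\}$. The standard normal law on $\R^d$ is $\gamma$, and $\Phi$ is the standard normal distribution function.

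\section{The Invertible Potential Outcome System and Zero Restrictions}\label{sec:system}

\subsection{The Invertible Potential Outcome System}

We use deterministic, non-anticipating potential outcomes and independent assignments, as in Section 7.2 of \citet{RS}, and add invertibility.

\begin{assumption}[Shocks]\label{as:shocks}
The variables $W_{k,t}$, for $k\in[d]$ and $t\geq1$, are independent and standard normal.
\end{assumption}

\noindent Normality is a choice of units. Any continuously distributed shock can be replaced by its normal score, with the transformation absorbed into the potential outcomes.

\begin{assumption}[Invertible Potential Outcomes]\label{as:inv}
The potential outcome $Y_t(w_{1:t})\in\R^d$ is a deterministic Borel function. For each $w_{1:t-1}$, the impact map $f\colon w_t\mapsto Y_t(w_{1:t})$ is a bijection of $\R^d$, and $f$ and $f^{-1}$ are locally Lipschitz. The researcher observes only $Y_t:=Y_t(W_{1:t})$.
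\end{assumption}

\noindent Kinks are allowed, and neither stationarity nor a finite lag length is imposed. The outcomes and the shocks generate the same filtration $\{\cF_t\}$.

\subsection{Zero Restrictions on Dynamic Causal Effects}

Fix a date $t$. A \textit{forecast} is an integrable variable $\mu(Y_{1:t})$, where the function $\mu$ is determined up to null sets by the law of the observed data. The leading cases are an outcome $Y_{j,t}$, a conditional expectation $\E[Y_{j,t+h}\mid\cF_t]$, and, if it converges in mean, the long-run forecast revision
\[
\sum_{h\geq0}\big(\E[Y_{j,t+h}\mid\cF_t]-\E[Y_{j,t+h}\mid\cF_{t-1}]\big).
\]
Conditional variances and quantiles also qualify, as does the conditional mean of an external instrument when one is available.

Let $M=(M_1,\ldots,M_R)$ be a vector of forecasts. Given the history up to $t-1$, we can write $M=m(W_t)$. We call $m\colon\R^d\to\R^R$ the \textit{response map}. From now on we condition on the history and write $W$ for $W_t$.

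\begin{definition}[Zero pattern]
A \textbf{pattern} is a list of sets $Z_1,\ldots,Z_d\subseteq[R]$. The response map \textbf{obeys} the pattern if each $m_r$ agrees almost everywhere with a function that does not involve any $w_k$ with $r\in Z_k$.
\end{definition}

\noindent So $Z_k$ lists the forecasts that shock $k$ does not move. This is a statement about potential outcomes. If $M_r=\E[Y_{j,t+h}\mid\cF_t]$, then
\[
m_r(w)-m_r(w')=\E[Y_{j,t+h}(W_{1:t-1},w,W_{t+1:t+h})-Y_{j,t+h}(W_{1:t-1},w',W_{t+1:t+h})\mid\cF_{t-1}].
\]
The right side is the filtered treatment effect of \citet{RS}. The restriction $r\in Z_k$ sets it to zero when $w$ and $w'$ differ only in coordinate $k$.

\subsection{Identification}

\begin{definition}[Rivals and identification]
A \textbf{change of shocks} is a bijection $\psi$ of $\R^d$ that preserves $\gamma$, with $\psi$ and $\psi^{-1}$ locally Lipschitz. It is a \textbf{rival} to $m$ if $m\circ\psi^{-1}$ obeys the pattern. Shock $k$ is \textbf{identified} if every rival satisfies $\psi_k(w)\equiv w_k$ or $\psi_k(w)\equiv-w_k$.
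\end{definition}

This is the usual notion of identification. Take two systems that satisfy Assumptions \ref{as:shocks}--\ref{as:inv}, obey the pattern, and generate the same law for the data. At almost every outcome history, their impact maps $f$ and $\tilde f$ carry $\gamma$ to the same law, so $\psi=\tilde f^{-1}\circ f$ is a change of shocks. Forecasts are the same functions of the outcomes in both systems, so $\tilde m=m\circ\psi^{-1}$ and $\psi$ is a rival. Conversely, given a rival, substituting $\psi^{-1}(w_t)$ for $w_t$ in the potential outcomes gives an observationally equivalent system that obeys the pattern.

Suppose shock $k$ is identified at almost every history and its sign is fixed by convention. Then $W_{k,t}$ is a known function of $Y_{1:t}$, and the results of \citet{RS} for observed assignments apply to it. In particular, its generalized impulse response function equals its filtered treatment effect. If all shocks are identified at all dates, then $Y_t(w_{1:t})$ is known for almost every path $w_{1:t}$.

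\subsection{Links to Macroeconometrics}

\begin{example}[Linear SVAR]\label{ex:linear}
Let $Y_t(w_{1:t})=\sum_h\Theta_hw_{t-h}$ with $\Theta_0$ invertible, and let the forecasts refer to distinct outcome--horizon pairs. Up to a constant, $m(w)=\Theta w$, where the $R\times d$ matrix $\Theta$ stacks the relevant impulse responses. The pattern sets $\Theta_{rk}=0$ for $r\in Z_k$. ``Almost every $\Theta$'' will refer to Lebesgue measure on the other entries.

The linear theory considers only \textit{linear rivals} $\psi(w)=Q'w$, where $Q$ is orthogonal and $\Theta Q$ obeys the pattern. We call shock $k$ \textit{linearly identified} if all linear rivals have $\psi_k=\pm w_k$. \citet{RWZ} show that all shocks are linearly identified if
\begin{equation}\label{eq:rwz}
\rank\Theta_{Z_k,\,k+1:d}=d-k\qquad\text{for }k=1,\ldots,d-1.
\end{equation}
Following them, we call a pattern \textit{exactly identifying} if $|Z_k|=d-k$ for all $k$. We call it \textit{recursive} if also $Z_1\supseteq\cdots\supseteq Z_d$, as in \citet{Sims} and \citet{BQ}. $\blacktriangle$
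\end{example}

\begin{example}[A non-recursive pattern]\label{ex:money}
Let the outcomes be output growth, inflation and an interest rate. A monetary shock $W_1$ moves neither output ($M_1$) nor inflation ($M_2$) on impact, but may have permanent effects. A demand shock $W_2$ does not move long-run output ($M_3$). A supply shock $W_3$ is unrestricted. Thus $Z_1=\{1,2\}$, $Z_2=\{3\}$ and $Z_3=\emptyset$. Each forecast may depend on two shocks, so no ordering of them is triangular. $\blacktriangle$
\end{example}

\section{Estimands Based on the Law of the Outcomes}\label{sec:law}

This section gives conditions under which the law of the outcomes determines the shocks. Table \ref{tab:main} compares the results with their linear counterparts. All theorems are proved in the Appendix.

\begin{table}[htbp]
\centering\footnotesize
\caption{What zero restrictions deliver with and without linearity.}\label{tab:main}
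\begin{tabular}{l||l|l}
\textbf{Restrictions} & \textbf{Linear SVAR} & \textbf{Nonparametric system}\\ \hline\hline
Any pattern satisfying (\ref{eq:rwz}) & All shocks identified & All shocks identified (Corollary \ref{cor:rwz})\\
$|Z_k|\leq d-k$ for all $k$ & Singleton blocks identified & Same shocks identified (Theorem \ref{thm:iff})\\
$|Z_k|=d-k$, non-recursive & Not refutable & Refutable (Theorem \ref{thm:test})\\
Zeros in structural equations & Rank condition suffices & It does not suffice (Example \ref{ex:eq})
\end{tabular}
\end{table}

\subsection{A Nonparametric Rank Condition}

Choose integers $0=c_0<c_1<\cdots<c_n=d$, and partition the shocks into the blocks $B_i:=\{c_{i-1}+1,\ldots,c_i\}$. For block $i$, define
\begin{itemize}
\item $C_i:=\bigcap_{k\in B_i}Z_k$, the forecasts that no shock in the block moves;
\item $T_i:=\{c_i+1,\ldots,d\}$, the later shocks;
\item $I_i$, the set of earlier shocks that form blocks by themselves.
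\end{itemize}
Then let
\[
g_i(w_{I_i},w_{T_i}):=\E[\,m_{C_i}(W)\mid W_{I_i}=w_{I_i},\,W_{T_i}=w_{T_i}\,].
\]
This holds fixed the earlier shocks that will turn out to be identified, and averages over the other earlier shocks.

\begin{theorem}\label{thm:rank}
Fix any pattern and any such partition, and assume:
\begin{enumerate}
\item[i.] \underline{Zero restrictions}: $m$ is $\gamma$-integrable and obeys the pattern.
\item[ii.] \underline{Rank condition}: for each $i<n$, $g_i$ has a locally Lipschitz version, and $\partial g_i/\partial w_{T_i}$ has rank $|T_i|$ almost everywhere.
\end{enumerate}
Then every shock that forms a block by itself is identified. Moreover, for every rival $\psi$ and every $i$, $\psi_{T_i}(w)$ is a one-to-one function of $w_{T_i}$ alone.
\end{theorem}

\noindent The rank condition is imposed only on the true system, and the conclusion is global. When $g_i$ is real analytic, it is enough to check the rank at one point. If all blocks are singletons, no averaging takes place, and we obtain the following.

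\begin{corollary}\label{cor:rwz}
Let $m$ be integrable and locally Lipschitz, and obey the pattern. If the matrix of marginal causal effects $\Theta=Dm(w)$ satisfies Equation (\ref{eq:rwz}) for almost every $w$, then all $d$ shocks are identified.
\end{corollary}

The mechanism is easiest to see in a special case. Suppose that $w_{k+1:d}\mapsto m_{Z_k}(w)$ is one-to-one and that some outcome $Y_{j,t}$ is strictly increasing in $w_k$. Then conditioning on $(W_{1:k-1},M_{Z_k})$ is the same as conditioning on $W_{-k}$. Hence
\begin{equation}\label{eq:estimand}
W_k=\Phi^{-1}\big(F(Y_{j,t}\mid W_{1:k-1},M_{Z_k},\cF_{t-1})\big),
\end{equation}
where $F$ is the conditional distribution function of $Y_{j,t}$. Applying Equation (\ref{eq:estimand}) for $k=1,\ldots,d$ recovers the shocks. In Example \ref{ex:money}, the monetary shock is given by the rank of the interest rate conditional on output and inflation. The demand shock is given by the rank of output conditional on the monetary shock and the long-run forecast. Corollary \ref{cor:rwz} itself needs neither global injectivity of $m_{Z_k}$ nor a monotone outcome.

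\subsection{Equivalence of Linear and Nonparametric Identification}

Researchers often impose only enough zeros to identify one shock. We now determine which shocks a pattern identifies.

\begin{definition}[Ordered pattern and canonical blocks]
A pattern is \textbf{ordered} if $|Z_k|\leq d-k$ for all $k$. Its \textbf{canonical blocks} are defined by $c_0=0$ and
\[
c_i:=\min\big\{c>c_{i-1}\colon\ |Z_{c_{i-1}+1}\cap\cdots\cap Z_c|=d-c\big\}.
\]
\end{definition}

\noindent In words, a block closes as soon as its shocks share as many zeros as there are later shocks. The minimum exists because $Z_d=\emptyset$.

Ordered patterns are the class for which the algorithms of \citet{ARW} are designed. Up to relabeling the shocks, they are exactly the patterns that do not overidentify the linear model, in the sense that they fit every linear reduced form (Lemma \ref{lem:ordered} in the Appendix).

\begin{theorem}\label{thm:iff}
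Fix an ordered pattern and a shock $k$. The following are equivalent:
\begin{enumerate}
\item[i.] \underline{Linear identification}: shock $k$ is linearly identified for almost every $\Theta$.
\item[ii.] \underline{Counting rule}: $\{k\}$ is a canonical block.
\item[iii.] \underline{Nonparametric identification}: shock $k$ is identified for every response map that satisfies the conditions of Theorem \ref{thm:rank} for the canonical blocks.
\end{enumerate}
The map $w\mapsto\Theta w$ satisfies those conditions for almost every $\Theta$. If (ii) fails, then for almost every $\Theta$ shock $k$ is not linearly identified.
\end{theorem}

\noindent Restricting attention to linear Gaussian models therefore identifies no additional shock. Nor is the nonparametric result a knife edge. If $\Theta$ satisfies the rank condition, so does every Lipschitz response map that obeys the pattern and whose Jacobian stays sufficiently close to $\Theta$. When (ii) fails, the theorem says that identification fails for almost all linear Gaussian data. It does not say that it fails for every nonlinear system.

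\begin{example}[Identification past an unidentified block]
Replace the monetary shock in Example \ref{ex:money} by two financial shocks with the same zeros, and add a fourth outcome. Then $Z_1=Z_2=\{1,2\}$, $Z_3=\{3\}$ and $Z_4=\emptyset$. The canonical blocks are $\{1,2\},\{3\},\{4\}$. The financial shocks are not identified, and they may enter the long-run forecast nonseparably, so we cannot control for them. Averaging the long-run forecast given output and inflation removes them. What remains is a function of the supply shock alone. If its derivative is almost everywhere nonzero, the demand and supply shocks are identified. $\blacktriangle$
\end{example}

\begin{remark}[The role of averaging]
For a single shock, it is not enough that almost every linearization identifies it. Let $d=5$ and $m_{1:3}(w)=w_{3:5}$, and define $m_4+\mathrm{i}m_5=(w_1+\mathrm{i}w_2)(w_4+\mathrm{i}w_5)$ by complex multiplication. Take $Z_1=Z_2=\{1,2,3\}$, $Z_3=\{4,5\}$ and $Z_4=Z_5=\emptyset$. By Theorem \ref{thm:rank}, shock $3$ is identified in the linear model $\Theta=Dm(w)$ whenever $w_{1:2}\neq0$. In the nonlinear model, however, $g_2=0$. Write $w_4+\mathrm{i}w_5=se^{\mathrm{i}a}$. At each fixed $s$, move $(\Phi(w_3),a)$ along the area-preserving Hamiltonian flow of a bump function supported away from $s=0$. Then rotate $w_1+\mathrm{i}w_2$ so that the product is unchanged. This is a rival that changes shock $3$.
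\end{remark}

\subsection{Refutability}

An exactly identifying pattern fits every linear reduced form. A recursive pattern also fits every sufficiently regular nonlinear one: complete the $d-1$ restricted forecasts to a coordinate system and take successive conditional ranks \citep{Ros}. No other exactly identifying pattern has this property.

\begin{theorem}\label{thm:test}
Let the pattern be exactly identifying and not recursive, so that $r\in Z_{k+1}\setminus Z_k$ for some $r$ and $k$. Let $\Theta$ obey the pattern and satisfy Equation (\ref{eq:rwz}), and let $e_r$ be the $r$-th unit vector. For all sufficiently small $\eta\neq0$, the response map
\[
m(w)=\Theta w+\eta\,e_r\sin(w_k)\sin(w_{k+1})
\]
admits no change of shocks $\psi$ such that $m\circ\psi^{-1}$ obeys the pattern.
\end{theorem}

\noindent Data generated by this $m$ therefore contradict every invertible system that obeys the pattern. In Example \ref{ex:money}, one testable implication is that the recovered supply shock is a function of output and inflation alone, given the history. This holds automatically in a linear Gaussian model, but not in general.

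\subsection{Restrictions on Structural Equations}

The linear theory of \citet{RWZ} also covers restrictions that exclude an outcome from a structural equation. These are zeros in the Jacobian of $f^{-1}$, not in that of $m$. For them the analogue of Corollary \ref{cor:rwz} is false. The reason is the failure of completeness familiar from nonparametric instrumental variables \citep{NP}.

\begin{example}\label{ex:eq}
Let $Y_1=W_1$, $Y_2=W_2$ and $Y_3=W_1+\varepsilon(W_3)$. Here $\varepsilon$ is the smooth increasing function for which $\varepsilon(W_3)$ is distributed as a standard normal plus an independent uniform on $[-\pi,\pi]$. Require the first shock to be a function of $Y_1$, and the second to be a function of $(Y_2,Y_3)$. Every linearization is exactly identified, since $Y_1$ is a relevant instrument for $Y_3$.

Now define $U\in(0,1)$ by $\Phi(Y_2)=U+\tfrac12U(1-U)\cos Y_3$. The characteristic function of $\varepsilon(W_3)$ vanishes at $1$, so $\E[\cos Y_3\mid Y_1]=0$ and $P(U\leq u\mid Y_1)=u$. Take as new shocks $Y_1$, $\Phi^{-1}(U)$, and the normal score of $Y_3$ given $(Y_1,U)$. They are independent, they are a diffeomorphic function of $Y$, and they satisfy the restrictions. The second one is not $\pm W_2$. $\blacktriangle$
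\end{example}

\section{Estimands Based on Autocovariances}\label{sec:moments}

The estimand in Equation (\ref{eq:estimand}) uses the full conditional law of the outcomes. Linear SVARs, local projections and their instrumental variable versions use only autocovariances. We now ask when such estimands have causal meaning.

\subsection{Reduction to Random Coefficients}

Here we drop invertibility, and let Assumption \ref{as:shocks} hold for all integers $t$. A \textit{stationary system} is a square-integrable vector process $Y_t=y(W_t,W_{t-1},\ldots)$ of any finite dimension. It may include instruments or observed shocks. Let $\Gamma(j):=Cov(Y_{t+j},Y_t)$ and $\cG_t:=\sigma(W_s\colon s\leq t)$, and set $m_h(w):=\E[Y_{t+h}\mid\cG_{t-1},W_t=w]$. We assume that each $m_h$ is locally Lipschitz and that the random path of marginal effects
\[
\theta_k:=\big(\partial m_h(W_t)/\partial w_k\big)_{h\geq0}
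\]
satisfies $\E\|\theta_k\|^2<\infty$ in the sequence space $\ell^2$.

The researcher's restrictions are closed convex sets $K_1,\ldots,K_d\subseteq\ell^2$, and a system obeys them if $\theta_l\in K_l$ almost surely for all $l$. This covers zero and sign restrictions at any collection of finite horizons, linear bounds on relative responses, and instrument validity.

For a random path $b$, let $\mathcal{C}(b)$ be the closed convex cone generated by its support. An estimand $\beta(\Gamma)\in\ell^2$ has \textit{causal meaning} for shock $k$ if $\beta(\Gamma)\in\mathcal{C}(\theta_k)$. Up to scale and limits, this says that it is a non-negatively weighted average of that shock's marginal effects, with the same weights for all outcomes and horizons.

For square-integrable random paths $b=(b_1,\ldots,b_d)$, define
\[
\Gamma_b(j):=\sum_{l=1}^d\sum_{h\geq0}\E[\,b_{l,h+j}\,b_{l,h}'\,],\qquad j\geq0.
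\]
These are the autocovariances of a linear moving average with random coefficients $b$.

\begin{theorem}\label{thm:random}
\mbox{}
\begin{enumerate}
\item[i.] Every stationary system has $\Gamma=\Gamma_b$ for some $b$ such that, for all $l$, $\E b_l=\E\theta_l$ and $b_l$ lies almost surely in the closed convex hull of the support of $\theta_l$.
\item[ii.] For every $b$, there is a stationary system with $\Gamma=\Gamma_b$ in which $(\theta_1,\ldots,\theta_d)$ is distributed as $b$.
\end{enumerate}
Consequently, $\beta$ has causal meaning for shock $k$ in every stationary system obeying $K_1,\ldots,K_d$ if and only if $\beta(\Gamma_b)\in\mathcal{C}(b_k)$ whenever $b_l\in K_l$ almost surely for all $l$.
\end{theorem}

\noindent For linear estimands, state dependence is thus already the worst form of nonlinearity. Part (i) rests on a classical Gaussian covariance identity \citep[see][]{HPA}. For static zero restrictions, it gives the covariance decomposition of \citet{Kela}.

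\begin{example}[Instruments and sign restrictions]
Suppose a coordinate $X_t$ of $Y_t$ responds only to shock $k$, only on impact, and non-negatively. Then $Cov(Y_{t+j},X_t)=\E[b_{k,j}\,b^X_{k,0}]$ for $j\geq0$, and this path lies in $\mathcal{C}(b_k)$. This is a version of the positive results of \citet{RS} and \citet{KPM}.

Next let $d=2$. Suppose that, at all horizons, a demand shock weakly raises price $P$ and quantity $Q$, while a supply shock weakly lowers $P$ and raises $Q$. For $\kappa\geq0$,
\[
Cov(P_t,Q_t-\kappa P_t)=\sum_{l,h}\E\big[b^P_{l,h}(b^Q_{l,h}-\kappa b^P_{l,h})\big],
\]
and the supply terms are non-positive. If $\kappa$ is below the regression slope of $Q_t$ on $P_t$, the left side is positive. With positive probability, the demand shock must then raise $Q$ by more than $\kappa$ times its effect on $P$ at some horizon. In this sense the lower bound of \citet{Leamer} on the supply elasticity survives nonlinearity. $\blacktriangle$
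\end{example}

\subsection{The Linear SVAR Estimand}

Say that forecast $r$ is \textit{reserved} for shock $k$ if $r\in Z_l$ for all $l\neq k$. The innovation in such a forecast can serve as an instrument for the shock. Without one, autocovariances do not suffice, even for invertible systems that are nearly linear.

\begin{theorem}\label{thm:fail}
Consider an ordered pattern on long-run forecasts and on conditional means of outcomes at horizons up to $H$. Suppose no forecast is reserved for shock $k$. Let the moving average $\sum_{h=0}^H\Theta_hW_{t-h}$ satisfy $\det\sum_h\Theta_hz^h\neq0$ for $|z|\leq1$, and let its matrix $\Theta$ have exactly the zeros in the pattern. Then there are two stationary systems, with marginal effects arbitrarily close to those of this moving average, such that:
\begin{enumerate}
\item[i.] both obey the pattern, have bi-Lipschitz impact maps, and have $W_t$ measurable with respect to current and past outcomes;
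\item[ii.] they have the same autocovariances at all lags;
\item[iii.] $\theta_k$ is non-random in both, and the two paths agree up to horizon $H$ but are nonzero and opposite at horizon $H+1$.
\end{enumerate}
Hence no nonzero value of $\beta(\Gamma)$ has causal meaning for shock $k$ in both systems.
\end{theorem}

\noindent If $\Theta$ satisfies Equation (\ref{eq:rwz}), Corollary \ref{cor:rwz} applies to both systems. Their causal effects are then identified from the law of the outcomes, and the information is lost only in passing to autocovariances.

\section{Conclusion}

We have shown that zero restrictions on dynamic causal effects identify shocks from outcomes alone, without linearity or separability. For patterns that do not overidentify the linear SVAR, the linear and nonparametric models identify the same shocks under a rank condition. To use this robustness, a researcher must replace linear residuals by conditional ranks, because autocovariances generally do not carry the required information.

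Two questions remain open. For overidentifying patterns, Theorem \ref{thm:rank} gives a sufficient condition, but we do not classify the shocks that such patterns identify. For sign restrictions, Theorem \ref{thm:random} describes what autocovariances reveal, but not what the full law of the outcomes reveals.

\begin{thebibliography}{99}
\small
\bibitem[Arias et al.(2018)]{ARW} Arias, J.~E., J.~F. Rubio-Ram\'irez, and D.~F. Waggoner (2018). Inference based on structural vector autoregressions identified with sign and zero restrictions: Theory and applications. \textit{Econometrica} 86, 685--720.
\bibitem[Berry and Haile(2018)]{BH} Berry, S.~T. and P.~A. Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \textit{Econometrica} 86, 289--315.
\bibitem[Blanchard and Quah(1989)]{BQ} Blanchard, O.~J. and D. Quah (1989). The dynamic effects of aggregate demand and supply disturbances. \textit{American Economic Review} 79, 655--673.
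\bibitem[Carlson and Shephard(2026)]{CS} Carlson, J. and N. Shephard (2026). When are time series predictions causal? The potential system and dynamic causal effects. arXiv:2603.20394.
\bibitem[Duffy and Mavroeidis(2026)]{DM} Duffy, J.~A. and S. Mavroeidis (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.
\bibitem[Gouri\'eroux and Lee(2025)]{GL} Gouri\'eroux, C. and Q. Lee (2025). Identification of impulse response functions for nonlinear dynamic models. arXiv:2506.13531.
\bibitem[Houdr\'e and P\'erez-Abreu(1995)]{HPA} Houdr\'e, C. and V. P\'erez-Abreu (1995). Covariance identities and inequalities for functionals on Wiener and Poisson spaces. \textit{Annals of Probability} 23, 400--419.
\bibitem[Hyv\"arinen and Pajunen(1999)]{HP} Hyv\"arinen, A. and P. Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. \textit{Neural Networks} 12, 429--439.
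\bibitem[Imbens and Newey(2009)]{IN} Imbens, G.~W. and W.~K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \textit{Econometrica} 77, 1481--1512.
\bibitem[Kela et al.(2020)]{Kela} Kela, A., K. von Prillwitz, J. \AA berg, R. Chaves, and D. Gross (2020). Semidefinite tests for latent causal structures. \textit{IEEE Transactions on Information Theory} 66, 339--349.
\bibitem[Koles\'ar and Plagborg-M{\o}ller(2025)]{KPM} Koles\'ar, M. and M. Plagborg-M{\o}ller (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. arXiv:2411.10415.
\bibitem[Leamer(1981)]{Leamer} Leamer, E.~E. (1981). Is it a demand curve, or is it a supply curve? Partial identification through inequality constraints. \textit{Review of Economics and Statistics} 63, 319--327.
\bibitem[Matzkin(2003)]{Mat03} Matzkin, R.~L. (2003). Nonparametric estimation of nonadditive random functions. \textit{Econometrica} 71, 1339--1375.
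\bibitem[Matzkin(2008)]{Mat08} Matzkin, R.~L. (2008). Identification in nonparametric simultaneous equations models. \textit{Econometrica} 76, 945--978.
\bibitem[Newey and Powell(2003)]{NP} Newey, W.~K. and J.~L. Powell (2003). Instrumental variable estimation of nonparametric models. \textit{Econometrica} 71, 1565--1578.
\bibitem[Rambachan and Shephard(2025)]{RS} Rambachan, A. and N. Shephard (2025). When do common time series estimands have nonparametric causal meaning? arXiv:1903.01637. First version 2019.
\bibitem[Rosenblatt(1952)]{Ros} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \textit{Annals of Mathematical Statistics} 23, 470--472.
\bibitem[Rubio-Ram\'irez et al.(2010)]{RWZ} Rubio-Ram\'irez, J.~F., D.~F. Waggoner, and T. Zha (2010). Structural vector autoregressions: Theory of identification and algorithms for inference. \textit{Review of Economic Studies} 77, 665--696.
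\bibitem[Sims(1980)]{Sims} Sims, C.~A. (1980). Macroeconomics and reality. \textit{Econometrica} 48, 1--48.
\bibitem[Virolainen(2026)]{Vir} Virolainen, S. (2026). A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486.
\bibitem[Zheng et al.(2022)]{ZNZ} Zheng, Y., I. Ng, and K. Zhang (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. arXiv:2206.07751.
\end{thebibliography}

\appendix

\section{Proofs of Results for the Law of the Outcomes}

Throughout, $\psi$ is a change of shocks, $\chi:=\psi^{-1}$ and $\tilde W:=\psi(W)$. We use the following standard facts. A locally Lipschitz function is differentiable almost everywhere, and if its derivative in $w_l$ vanishes almost everywhere then it does not depend on $w_l$. Both $\psi$ and $\chi$ map null sets to null sets. Hence the chain rule holds almost everywhere for $g\circ\chi$ whenever $g$ is locally Lipschitz, and $D\chi=(D\psi)^{-1}\circ\chi$ almost everywhere.

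\subsection{Proof of Theorem \ref{thm:rank} and Corollary \ref{cor:rwz}}

Say that $\psi$ \textit{preserves} $S\subseteq[d]$ if $\psi_S(w)$ depends only on $w_S$. A union of preserved sets is preserved.

\begin{lemma}\label{lem:rank}
(a) If $\psi$ preserves $S$, then so does $\chi$, and $\psi_S$ is a homeomorphism of $\R^S$ with inverse $\chi_S$. (b) If $\psi$ preserves $S$ and $S\cup\{k\}$, where $k\notin S$, then $\psi_k\equiv w_k$ or $\psi_k\equiv-w_k$.
\end{lemma}

\begin{proof}
(a) Almost everywhere, $D\psi$ is invertible and has a zero block in rows $S$ and columns $[d]\setminus S$. Its inverse has the same zero block, so $\chi$ preserves $S$. The identities $\chi\circ\psi=\psi\circ\chi=\mathrm{id}$ then restrict to $\R^S$.

(b) By (a), $\psi_{S\cup\{k\}}$ is one-to-one. So $x\mapsto\psi_k(w_S,x)$ is continuous and one-to-one, hence strictly monotone. The difference $\psi_k(w_S,1)-\psi_k(w_S,0)$ is continuous and never zero, so the direction does not depend on $w_S$. Changing the sign of $\psi_k$ if needed, take it to be increasing.

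The variable $\tilde W_k$ is standard normal and independent of $\tilde W_S$. By (a), it is independent of $W_S$. So $\psi_k(w_S,W_k)$ is standard normal for almost every $w_S$, and for such $w_S$,
\[
\Phi(\psi_k(w_S,x))=P\big(\psi_k(w_S,W_k)\leq\psi_k(w_S,x)\big)=P(W_k\leq x)=\Phi(x).
\]
By continuity, $\psi_k(w_S,x)=x$ everywhere.
\end{proof}

Let $\psi$ be a rival. By Lemma \ref{lem:rank}, it suffices to show that $\psi$ preserves every $T_i$. This is trivial for $T_0:=[d]$ and $T_n=\emptyset$. Suppose that $1\leq i<n$ and that $T_0,\ldots,T_{i-1}$ are preserved. Drop the subscript $i$ from $B,C,T,I$ and $g$.

By Lemma \ref{lem:rank}(b), $\psi_j=\pm w_j$ for $j\in I$. So $\psi$ preserves
\[
S:=I\cup T_{i-1}=I\cup B\cup T.
\]
By Lemma \ref{lem:rank}(a), $W_S$ and $\tilde W_S$ generate the same $\sigma$-field, and therefore
\begin{equation}\label{eq:two}
\E[m_C(W)\mid W_S]=\E[m_C(W)\mid\tilde W_S]\qquad\text{almost surely.}
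\end{equation}
Since $m$ obeys the pattern, $m_C(W)$ is a function of $W_{-B}$. By independence, the left side of Equation (\ref{eq:two}) is $g(W_I,W_T)$. Since $\psi$ is a rival, $m_C(W)$ is also a function of $\tilde W_{-B}$. The coordinates of $\tilde W$ are independent, so the right side is a function of $(\tilde W_I,\tilde W_T)$.

It follows that the continuous function $v\mapsto g(\chi_I(v),\chi_T(v))$ agrees almost everywhere with a function that does not involve $v_B$. By Fubini's theorem and continuity, it does not depend on $v_B$. Differentiate it with respect to $v_l$ for $l\in B$. Because $\chi_I$ depends only on $v_I$, we obtain
\[
\frac{\partial g}{\partial w_T}\big(\chi_I(v),\chi_T(v)\big)\,\frac{\partial\chi_T}{\partial v_l}(v)=0\qquad\text{for almost every }v.
\]
The first factor has full column rank for almost every $v$. So $\chi_T$ does not depend on $v_B$. Since $\chi$ preserves $T_{i-1}=B\cup T$, it follows that $\chi$ preserves $T$. By Lemma \ref{lem:rank}(a) applied to $\chi$, so does $\psi$. This completes the induction and proves Theorem \ref{thm:rank}.

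For Corollary \ref{cor:rwz}, take $B_k=\{k\}$ for all $k$. Then $I_k=\{1,\ldots,k-1\}$ and $g_k=m_{Z_k}$, so the rank condition is Equation (\ref{eq:rwz}) for $Dm(w)$. $\Box$

\subsection{Proof of Theorem \ref{thm:iff}}

A linear reduced form determines $\Theta$ up to right multiplication by an orthogonal matrix. The next lemma therefore justifies our description of ordered patterns. Part (a) is the construction used by \citet{RWZ} and \citet{ARW}.

\begin{lemma}\label{lem:ordered}
(a) Let the pattern be ordered and let $A$ be any $R\times d$ matrix. Suppose $q_1,\ldots,q_j$ are orthonormal, where $j\geq0$, and $A_{Z_l,[d]}\,q_l=0$ for $l\leq j$. Then they are the first columns of an orthogonal matrix $Q$ such that $AQ$ obeys the pattern. (b) If no relabeling of the shocks makes the pattern ordered, then there is a nonempty open set of $A$ for which no orthogonal $Q$ makes $AQ$ obey the pattern.
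\end{lemma}

\begin{proof}
(a) Each further column $q_l$ must satisfy $(l-1)+|Z_l|\leq d-1$ homogeneous linear equations, so a unit solution exists.

(b) Label the shocks so that $|Z_l|$ is non-increasing. For some $c$ we have $|Z_l|\geq d-c+1$ for all $l\leq c$. Choose the rows of $A$ in a subspace $L$ of dimension $d-c+1$, such that any $d-c+1$ of them span $L$. Then $q_1,\ldots,q_c$ would all lie in $L^\perp$, which has dimension $c-1$. So no $Q$ exists for this $A$. The set of $A$ for which $Q$ exists is closed, because the orthogonal group is compact.
\end{proof}

We also use a consequence of Hall's marriage theorem. Consider a matrix whose entries are either zero or distinct free parameters. If every set of $s$ rows has free entries in at least $s$ columns, then some minor using all the rows is a nonzero polynomial. The matrix then has full row rank for almost all parameter values.

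Fix $j$ and a nonempty $Z\subseteq Z_j$, and let $s:=|Z|\leq d-j$. The columns after $j$ in which the rows $Z$ of $\Theta$ have a free entry form the set
\[
N(Z):=\{l>j\colon Z\not\subseteq Z_l\}.
\]
If $l>d-s$, then $l>j$ and $|Z_l|<s$. Hence
\begin{equation}\label{eq:hall}
N(Z)\supseteq\{d-s+1,\ldots,d\}.
\end{equation}

\textit{The rank condition is generic.} By Equation (\ref{eq:hall}) and Hall's theorem, $\Theta_{Z_j,\,j+1:d}$ has full row rank for almost every $\Theta$. For a canonical block, $C_i\subseteq Z_{c_i}$ and $|C_i|=d-c_i$, so $C_i=Z_{c_i}$. For the linear map, $\partial g_i/\partial w_{T_i}=\Theta_{Z_{c_i},T_i}$. This matrix is square, and so it is nonsingular for almost every $\Theta$.

\textit{(ii) implies (iii).} This is Theorem \ref{thm:rank}.

\textit{(iii) implies (i).} Almost every linear map satisfies the rank condition, and linear rivals are rivals.

\textit{(i) implies (ii).} Let $B$ be a canonical block with at least two elements. Let $j$ be its first element and $k$ any other element. We show that for almost every $\Theta$, a linear rival changes both shock $j$ and shock $k$. This also proves the last claim of the theorem.

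We claim that $|N(Z)\setminus\{k\}|\geq|Z|$ for every nonempty $Z\subseteq Z_j$. Suppose this fails for some $Z$ of size $s$. Equation (\ref{eq:hall}) then forces $N(Z)=\{d-s+1,\ldots,d\}$ and $k>d-s$. So $Z\subseteq Z_l$ for all $l$ with $j\leq l\leq d-s$. As $|Z_{d-s}|\leq s$, we get
\[
|Z_j\cap\cdots\cap Z_{d-s}|=s.
\]
The canonical block starting at $j$ therefore ends at or before $d-s$. This contradicts $k\in B$, and proves the claim.

By Hall's theorem, for almost every $\Theta$, the matrix $\Theta_{Z_j,\,j+1:d}$ keeps full row rank when column $k$ is deleted. So there is a unit vector $q_j$, supported on $\{j+1,\ldots,d\}$, with $\Theta_{Z_j,[d]}\,q_j=0$ and $e_k'q_j\neq0$. (If $Z_j$ is empty, take $q_j=e_k$.) By Lemma \ref{lem:ordered}(a), the vectors $e_1,\ldots,e_{j-1},q_j$ extend to an orthogonal $Q$ such that $\Theta Q$ obeys the pattern. Its $j$-th column is not $\pm e_j$. Its $k$-th column is orthogonal to $q_j$, and so is not $\pm e_k$. Thus $w\mapsto Q'w$ is the required rival. $\Box$

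\subsection{Proof of Theorem \ref{thm:test}}

Suppose that $m\circ\psi^{-1}$ obeys the pattern. The perturbation involves only $w_k$ and $w_{k+1}$, and $r\notin Z_k$. So $m$ obeys the truncated pattern $(Z_1,\ldots,Z_k,\emptyset,\ldots,\emptyset)$, and $\psi$ is a rival for that pattern. For small $\eta$, $Dm$ is uniformly close to $\Theta$. Hence the rank condition holds for the partition $\{1\},\ldots,\{k\},\{k+1,\ldots,d\}$.

Theorem \ref{thm:rank} now shows that $\tilde W_j=\pm W_j$ for $j\leq k$, and that $\tilde W_{k+1:d}$ is a one-to-one function of $W_{k+1:d}$. So $\tilde W_{-k}$ and $W_{-k}$ generate the same $\sigma$-field. Since $\E[\sin W_k]=0$,
\[
(\Theta W)_r=\E[m_r(W)\mid W_{-k}]+\Theta_{rk}W_k=\E[m_r(W)\mid\tilde W_{-k}]\pm\Theta_{rk}\tilde W_k.
\]
If $r\in Z_l$, then $l\neq k$ and $m_r(W)$ does not involve $\tilde W_l$. By independence, neither does the right side. The other coordinates of $\Theta W$ equal those of $m(W)$. Therefore $\psi$ is a rival to the linear map $w\mapsto\Theta w$ for the full pattern.

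By Corollary \ref{cor:rwz}, $\psi$ only changes signs, so $m$ itself obeys the pattern. But $m_r$ depends on $w_{k+1}$ and $r\in Z_{k+1}$, a contradiction. $\Box$

\section{Proofs of Results for Autocovariances}

\subsection{Proof of Theorem \ref{thm:random}}

(i) By martingale convergence and the zero-one law, $Y_t-\E Y_t$ is the orthogonal sum over $h\geq0$ of the revisions $\E[Y_t\mid\cG_{t-h}]-\E[Y_t\mid\cG_{t-h-1}]$. By stationarity, for $j\geq0$,
\begin{equation}\label{eq:gamma}
\Gamma(j)=\sum_{h\geq0}\E\big[Cov(m_{h+j}(W_t),m_h(W_t)\mid\cG_{t-1})\big].
\end{equation}
Let $\rho$ be uniform on $(0,1)$ and let $V\sim\gamma$, independent of each other and of the shocks. Set
\[
U:=\sqrt{\rho}\,W_t+\sqrt{1-\rho}\,V,\qquad b_l:=\E[\theta_l\mid\cG_{t-1},\rho,U].
\]
As a conditional expectation of $\theta_l$, the path $b_l$ is square integrable, has mean $\E\theta_l$, and lies in the closed convex hull of the support of $\theta_l$.

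Given the history, expand $m_h=\sum_\alpha a_{h,\alpha}H_\alpha$ in the orthonormal Hermite polynomials on $\R^d$. Gaussian integration by parts gives
\[
\partial m_h/\partial w_l=\sum_{\alpha\colon\alpha_l\geq1}\sqrt{\alpha_l}\,a_{h,\alpha}H_{\alpha-e_l}.
\]
Mehler's formula gives $\E[H_\alpha(W_t)\mid\rho,U]=\rho^{|\alpha|/2}H_\alpha(U)$, and $U\sim\gamma$ given $\rho$. Therefore
\[
\sum_{l=1}^d\E[b_{l,h+j}b_{l,h}'\mid\cG_{t-1}]
=\sum_{\alpha\neq0}\Big(\int_0^1|\alpha|\rho^{|\alpha|-1}d\rho\Big)a_{h+j,\alpha}a_{h,\alpha}'
=\sum_{\alpha\neq0}a_{h+j,\alpha}a_{h,\alpha}'.
\]
The last sum is the conditional covariance in Equation (\ref{eq:gamma}). Taking expectations and summing over $h$ gives $\Gamma=\Gamma_b$.

(ii) Since $(\ell^2)^d$ is a Polish space, there is a Borel map $x\mapsto b(x)$ that carries the standard normal law on $\R$ to the law of $b$. Define
\[
Y_t:=\sum_{l=1}^d\sum_{s\leq t}b_{l,t-s}(W_{1,s-1})\,W_{l,s}.
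\]
Terms with different $(l,s)$ are uncorrelated, so the sum converges in mean square and $\Gamma=\Gamma_b$. The forecast $\E[Y_{t+h}\mid\cG_t]$ retains the terms with $s\leq t$. Its derivative with respect to $W_{l,t}$ is $b_{l,h}(W_{1,t-1})$, as required.

For the final claim, necessity follows from (ii). For sufficiency, take a system that obeys the restrictions, and take $b$ from (i). Each $K_l$ is closed and convex, so $b_l\in K_l$ almost surely. Hence $\beta(\Gamma)=\beta(\Gamma_b)\in\mathcal{C}(b_k)\subseteq\mathcal{C}(\theta_k)$. $\Box$

\subsection{Proof of Theorem \ref{thm:fail}}

We first find $l\neq k$ and $v\in\R^d$ with $\Theta_{Z_l,[d]}\,v=0$ and $v_k\neq0$. If $k<d$, take $l=d$ and $v=e_k$, as $Z_d=\emptyset$. If $k=d$, take $l=d-1$. Either $Z_{d-1}$ is empty and $v=e_d$ works, or $Z_{d-1}=\{r\}$. In the second case, $r$ is not reserved for shock $d$. So row $r$ of $\Theta$ has a nonzero entry outside column $d$, and a suitable $v$ again exists.

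Let $\sigma^2:=Var(\cos W_{l,t})$, and for small $\eta>0$ define
\[
U_t:=W_t+\eta v\cos W_{l,t},\qquad\nu_t:=\eta\sigma^2v'W_t-\cos W_{l,t},
\]
\[
Y_t^{\pm}:=\sum_{h=0}^H\Theta_hU_{t-h}\pm\eta\,e_1(\nu_{t-H-1}-\nu_{t-H-2}).
\]
The marginal effects of both systems are within $O(\eta)$ of those of the moving average.

(i) The variable $\nu_t$ does not enter the time-$t$ forecasts at horizons up to $H$, and it cancels in the long-run forecasts. Up to a term fixed by the history, both response maps therefore equal $\Theta w+\eta\Theta v\cos w_l$. This obeys the pattern by the choice of $v$. Likewise, the impact map is a translate of $\Theta_0(w+\eta v\cos w_l)$, which is a bi-Lipschitz bijection when $\eta|v|<1$.

Write $Y^\pm=\Theta(L)W+\eta\,\mathcal{N}(W)$, where $\Theta(L)=\sum_h\Theta_hL^h$ and $L$ is the lag operator. The operator $\mathcal{N}$ involves only current and past values. It is Lipschitz in the norm $\sup_t(\E|X_t|^2)^{1/2}$, uniformly in $\eta\leq1$. The filter $\Theta(L)^{-1}$ is one-sided and absolutely summable. So for small $\eta$, the map $X\mapsto\Theta(L)^{-1}(Y^\pm-\eta\,\mathcal{N}(X))$ is a contraction with fixed point $W$. Its iterates from zero are functions of current and past outcomes, and hence so is $W_t$.

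(ii) Since $Cov(W_t,\cos W_{l,t})=0$, we have $Cov(U_t,\nu_t)=\eta\sigma^2v-\eta\sigma^2v=0$. By independence over time, $U$ and $\nu$ are uncorrelated at all leads and lags. The autocovariances of $Y^\pm$ therefore do not depend on the sign.

(iii) As $k\neq l$, the marginal effects of shock $k$ are the non-random paths
\[
\theta_k^\pm=(\Theta_0e_k,\ldots,\Theta_He_k,\ \pm\delta e_1,\ \mp\delta e_1,\ 0,\ldots),\qquad\delta:=\eta^2\sigma^2v_k\neq0.
\]
Since $\Theta_0e_k\neq0$, the rays $\mathcal{C}(\theta_k^+)$ and $\mathcal{C}(\theta_k^-)$ meet only at zero. $\Box$

\end{document}
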